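# On the Minimax Optimality of Decision Diagrams for Compositional Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision diagram is a decision tree whose identical subtrees are stored only once. Diagrams have been proposed for three decades as a cure for the data fragmentation of trees, but their optimal rates of convergence have remained unknown. We determine these rates, up to logarithmic factors, over hierarchical compositions of anisotropic Hölder functions, the standard benchmark in the statistical theory of deep networks. Least squares over axis-aligned diagrams with constant outputs, penalized by the number of nodes, attains the minimax rate whenever that rate is no faster than $n^{-2/3}$. On the remaining classes its rate is $n^{-2/3}$. The estimator adapts to the unknown composition and smoothness, allows any covariate distribution, and depends only logarithmically on the ambient dimension. The main tool is a closure theorem: for diagrams, the approximation exponent of a composition is a maximum over its parts, with no accumulation across them. We also obtain fast rates for classification, and show that sums of trees and oblique trees suffer from the curse of dimensionality on the same classes.

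## 1 Introduction

A decision tree predicts by comparing one feature at a time with a threshold and then returning a constant (Breiman et al., 1984). This makes each prediction easy to audit. It also has a statistical cost. Two branches that have separated never meet again, so structure common to both must be learned twice, each time from less data. This is known as the replication problem (Pagallo and Haussler, 1990).

The natural remedy is to let branches merge. The resulting models are called decision graphs, branching programs or decision diagrams (Oliver, 1993; Kohavi, 1994; Mansour and McAllester, 2002). They have been used at scale in computer vision (Shotton et al., 2013), and small ones can now be fitted to global optimality (Florio et al., 2023).

Existing theory does not say how much merging gains. First, minimax results for optimal trees with constant leaves stop at Lipschitz smoothness, and their rates deteriorate with the number of active features (Donoho, 1997; Xu et al., 2026). Lower bounds show the same deterioration for additive targets (Tan et al., 2022). Second, the guarantees for diagrams come from boosting arguments, which give polynomial sample complexity but not optimal rates (Kalai, 2004). Third, deep networks are known to avoid the curse of dimensionality on compositions of low-dimensional functions (Schmidt-Hieber, 2020; Kohler and Langer, 2021), and we know of no comparable result for diagrams. This leaves the following question.

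> *Can empirical risk minimization over a model that only tests single features, outputs constants, and has no memory beyond its current node attain the compositional rates of deep networks?*

We answer this question up to logarithmic factors. Each compositional class has a complexity exponent $r$, with minimax lower bound $n^{-2/(2+r)}$ for the squared error. We prove that the penalized least squares diagram has worst-case rate

$$n^{-2/(2+\max\{1,r\})}.$$

It is therefore minimax optimal whenever $r\ge1$. For example, take a binary hierarchy of bivariate Lipschitz functions with $s$ inputs. The rate for optimal trees is $n^{-2/(2+s)}$, while diagrams attain the optimal $n^{-1/2}$ for every fixed $s$. Diagrams are also optimal for $\beta$-Hölder functions of $s$ variables for all $\beta\le s$, although their outputs are piecewise constant.

The obstacle is that a diagram can remember an intermediate value only by duplicating all later computation, once for each possible value. Direct evaluation of a composition therefore multiplies sizes. We avoid this by computing intermediate values from the least significant digit to the most significant. Fine digits are expensive, but they are computed while almost nothing is stored. Coarse digits are computed while much is stored, but they are cheap. The two effects cancel.

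Our results concern global empirical risk minimizers, as do the cited results for deep networks. We do not give an efficient algorithm for computing them.

## 2 Fundamentals of decision diagrams

### 2.1 Problem formulation

We observe $n\ge2$ independent copies $(X_i,Y_i)$ of a pair $(X,Y)\in[0,1]^d\times\mathbb R$. Let $\mu$ be the law of $X$ and let $\eta(x)=\mathbb E[Y\mid X=x]$.

In *regression*, the target $f^*=\eta$ takes values in $[0,1]$, and the noise $\xi=Y-f^*(X)$ satisfies $\mathbb E[e^{s\xi}\mid X]\le e^{\sigma^2s^2/2}$ for all real $s$. The excess risk is $\mathcal E_{\rm reg}(f)=\|f-f^*\|_2^2$.

In *classification*, $Y\in\{0,1\}$ and $f^*$ is a Bayes classifier. The excess risk is
$$\mathcal E_{\rm cls}(f)=\mathbb E\big[|2\eta(X)-1|\,\mathbf 1\{f(X)\ne f^*(X)\}\big].$$

### 2.2 Notation

We write $\|\cdot\|_2$ for the $L^2(\mu)$ norm and $\|\cdot\|_\infty$ for the supremum over the whole cube. The empirical norm and inner product are $\|\cdot\|_n$ and $\langle\cdot,\cdot\rangle_n$. We set $[n]=\{1,\dots,n\}$ and $a\wedge b=\min\{a,b\}$. The symbol $\lesssim$ hides a constant, which is universal unless a dependence is indicated. Minimizers are chosen measurably.

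### 2.3 Diagrams

**Definition 2.1 (Decision diagram).** A decision diagram is a finite directed acyclic graph with a root. Each internal node carries a pair $(j,\tau)\in[d]\times\mathbb R$ and has a left and a right outgoing edge. Each sink carries a label. An input $x$ starts at the root, moves left when $x_j\le\tau$ and right otherwise, and receives the label of the sink it reaches.

For a function $v$ on $[0,1]^d$ with values in any set, $\operatorname{size}(v)$ is the least number of nodes, including sinks, of a diagram computing $v$. We write $\mathcal D_N$ for the set of $[0,1]$-valued functions of size at most $N$.

**Remark 2.2 (Diagrams as trees).** Unfolding a diagram gives a tree, and merging identical subtrees gives a diagram. Hence $\operatorname{size}(f)$ is the least number of *distinct* subtrees in a decision tree for $f$, where tests already decided by an ancestor are allowed. Our estimators are thus ordinary axis-aligned trees fitted with a different penalty. In particular, every prediction is still explained by a box.

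**Lemma 2.3.** Fix $m$ points and partition them according to the sink they reach. Diagrams with at most $N$ nodes produce at most $(2d(m+1)N^2)^N$ partitions, each with at most $N$ blocks.

*Proof.* Add unreachable sinks until there are $N$ nodes, and number the nodes with the root first. Each node is either a sink or is described by a coordinate, one of at most $m+1$ splits of the points, and two successors. This gives at most $1+d(m+1)N^2$ choices per node, and these choices determine the partition. ∎

### 2.4 Estimators

**Definition 2.4 (Regression estimator).** For $\lambda>0$, let
$$\hat f_\lambda\in\operatorname*{arg\,min}_{f\in\mathcal D_n}\ \frac1n\sum_{i=1}^n(Y_i-f(X_i))^2+\lambda\operatorname{size}(f).$$

**Definition 2.5 (Classification estimator).** For each $N\in[n]$, minimize the number of errors on the first $\lceil n/2\rceil$ observations over the $\{0,1\}$-valued members of $\mathcal D_N$. Among these $n$ classifiers, let $\hat f_{\rm cls}$ be one with the fewest errors on the remaining observations.

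## 3 Oracle inequalities

The proofs for this section are in Appendix A.

### 3.1 Oracle inequality for regression

Let $E_{{\rm reg},N}=\inf_{f\in\mathcal D_N}\mathcal E_{\rm reg}(f)$.

**Theorem 3.1 (Oracle inequality for regression diagrams).** There are universal constants $C_0\ge2$ and $C$ with the following property. Let
$$\lambda\ge\lambda_0:=C_0(1+\sigma^2)\frac{\log(nd)}n .$$
For every $u\ge0$, with probability at least $1-e^{-u}$,
$$\mathcal E_{\rm reg}(\hat f_\lambda)+2\lambda\operatorname{size}(\hat f_\lambda)\le\min_{N\in[n]}\{9E_{{\rm reg},N}+6\lambda N\}+\frac{C(1+\sigma^2)u}{n}.$$

**Remark 3.2 (Comparison with related work).** Xu et al. (2026) prove a random design inequality of this kind for trees, following the fixed design result of Chatterjee and Goswami (2021). We use their observation that, given the covariates, the model lies in a union of few low-dimensional subspaces. By Lemma 2.3, a node of a diagram has the same statistical price, of order $\log(nd)/n$, as a leaf of a tree. The gain from merging is therefore decided by approximation.

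### 3.2 Oracle inequality for classification

Let $E_{{\rm cls},N}$ be the infimum of $\mathcal E_{\rm cls}$ over the $\{0,1\}$-valued members of $\mathcal D_N$.

**Assumption 3.3 (Noise condition).** For some $M\ge1$ and $\nu\in[0,1]$, every classifier satisfies $\mu\{f\ne f^*\}\le M\,\mathcal E_{\rm cls}(f)^\nu$.

This always holds with $\nu=0$. It holds with $\nu=1$ if $|2\eta-1|$ is bounded away from zero. If $\mu\{|\eta-1/2|\le v\}\lesssim v^\rho$ for all $v>0$, it holds with $\nu=\rho/(1+\rho)$ (Tsybakov, 2004, Proposition 1).

**Theorem 3.4 (Oracle inequality for classification diagrams).** Under Assumption 3.3, for every $u\ge0$, with probability at least $1-e^{-u}$,
$$\mathcal E_{\rm cls}(\hat f_{\rm cls})\le\min_{N\in[n]}\left\{9E_{{\rm cls},N}+CM\Big(\frac{N\log(nd)+u}{n}\Big)^{1/(2-\nu)}\right\}.$$

## 4 Piecewise anisotropic compositional classes

For $\beta>0$ and $m=\lceil\beta\rceil-1$, the Hölder norm of a function $\varphi$ on $[0,1]$ is
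$$\|\varphi\|_{C^\beta}=\max_{0\le l\le m}\|\varphi^{(l)}\|_\infty+\sup_{y\ne y'}\frac{|\varphi^{(m)}(y)-\varphi^{(m)}(y')|}{|y-y'|^{\beta-m}}.$$
For $\boldsymbol\beta\in(0,\infty)^t$, let $\mathcal H^{\boldsymbol\beta}(\Lambda)$ consist of all $g:[0,1]^t\to[0,1]$ such that, for every $i$, each univariate section in direction $i$ has $C^{\beta_i}$ norm at most $\Lambda$. Every such $g$ satisfies
$$|g(y)-g(y')|\le\Lambda\sum_{i=1}^t|y_i-y_i'|^{\beta_i\wedge1}.\tag{1}$$

**Definition 4.1 (Compositional class).** A *scheme* $\mathcal S$, its class $\mathcal C(\mathcal S,\Lambda)$ and its exponent $r(\mathcal S)$ are built by finitely many applications of three rules.

1. *Input.* The class is $\{x\mapsto x_j:j\in[d]\}$, and $r=0$.

2. *Composition.* Given $\boldsymbol\beta\in(0,\infty)^t$ and schemes $\mathcal S_1,\dots,\mathcal S_t$, the class consists of all $g(h_1,\dots,h_t)$ with $g\in\mathcal H^{\boldsymbol\beta}(\Lambda)$ and $h_i\in\mathcal C(\mathcal S_i,\Lambda)$. Its exponent is
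$$r=\max\Big\{\sum_{i=1}^t\frac1{\beta_i},\ \max_{i}\frac{r(\mathcal S_i)}{\beta_i\wedge1}\Big\}.$$

3. *Switch.* Given $\mathcal S_1$ and $\mathcal S_2$, the class consists of all $h_1\mathbf 1\{x_j\le\tau\}+h_2\mathbf 1\{x_j>\tau\}$ with $j\in[d]$, $\tau\in\mathbb R$ and $h_i\in\mathcal C(\mathcal S_i,\Lambda)$. Its exponent is $r=\max\{r(\mathcal S_1),r(\mathcal S_2)\}$.

We write $\bar r=\max\{1,r(\mathcal S)\}$.

**Remark 4.2 (Comparison with related definitions).** Schmidt-Hieber (2020) considers $g_q\circ\dots\circ g_0$, where each component of $g_i$ is $\beta_i$-Hölder in $t_i$ variables. After rescaling the ranges to $[0,1]$, these functions arise from rules 1 and 2, with
$$r=\max_i\frac{t_i}{\beta_i\prod_{l>i}(\beta_l\wedge1)}.$$
His rate for deep networks is $n^{-2/(2+r)}$, up to logarithms. Definition 4.1 also allows anisotropy at every step. Rule 3 lets the active variables and the hierarchy change from region to region, as in the piecewise classes of Jeong and Ročková (2023) and Xu et al. (2026).

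## 5 Approximation bounds over compositional classes

The following theorem is the main technical result.

**Theorem 5.1 (Approximation by diagrams).** For every $\mathcal S$ and $\Lambda$ there are constants $C$ and $a$, independent of $d$, such that the following holds. For every $f\in\mathcal C(\mathcal S,\Lambda)$ and $0<\varepsilon\le1/2$, there is a $[0,1]$-valued function $\tilde f$ with
$$\|\tilde f-f\|_\infty\le\varepsilon,\qquad\operatorname{size}(\tilde f)\le C\varepsilon^{-\bar r}\log^a(1/\varepsilon).$$

The result reflects a closure property that requires no smoothness of the inner functions. Call $h:[0,1]^d\to[0,1]$ *$r$-approximable* if, for some $a$, diagrams of size $O(\varepsilon^{-r}\log^a(1/\varepsilon))$ approximate it uniformly to error $\varepsilon$.

**Theorem 5.2 (Closure under composition).** Suppose that $h_i$ is $r_i$-approximable for each $i\in[t]$, and let $g\in\mathcal H^{\boldsymbol\beta}(\Lambda)$. Then $g(h_1,\dots,h_t)$ is $r$-approximable with
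$$r=\max\Big\{1,\ \sum_i\frac1{\beta_i},\ \max_i\frac{r_i}{\beta_i\wedge1}\Big\}.$$

**Remark 5.3 (Why direct evaluation fails).** Consider $g(h_1(x_1,x_2),h_2(x_3,x_4))$, with all three functions Lipschitz. Direct evaluation stores one of $1/\varepsilon$ values of $h_1$ while looking up $h_2$ in a table of size $\varepsilon^{-2}$. This takes $\varepsilon^{-3}$ nodes. Theorem 5.2 gives $\varepsilon^{-2}$ up to logarithms, the cost of a single table. Trees have no such closure property: $x_1$ and $x_2$ each need order $1/\varepsilon$ leaves, but their average needs order $\varepsilon^{-2}$.

Both theorems are proved in Section 7.

## 6 Adaptation to compositional structure

We now combine the oracle inequalities with Theorem 5.1. The proofs are in Appendix B.

### 6.1 Adaptation for regression diagrams

**Theorem 6.1 (Upper bound for regression).** Let $f^*\in\mathcal C(\mathcal S,\Lambda)$, let $\mu$ be arbitrary, and let $\lambda_0\le\lambda\le1$. For every $u\ge0$, with probability at least $1-e^{-u}$,
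$$\mathcal E_{\rm reg}(\hat f_\lambda)+\lambda\operatorname{size}(\hat f_\lambda)\lesssim_{\mathcal S,\Lambda}\lambda^{2/(2+\bar r)}(\log n)^a+\frac{(1+\sigma^2)u}{n},$$
where $a$ is the constant of Theorem 5.1.

The choice $\lambda=\lambda_0$ does not depend on $\mathcal S$ or $\Lambda$. The table compares the resulting rates with the rate that Xu et al. (2026) obtain for optimal trees. Each target has $s\ge2$ active features, and logarithms are omitted.

| Target | Optimal tree | Optimal diagram |
|---|---|---|
| $\beta$-Hölder, $1<\beta\le s$ | $n^{-2/(2+s)}$ | $n^{-2\beta/(2\beta+s)}$ |
| Lipschitz additive model with unknown Lipschitz link | $n^{-2/(2+s)}$ | $n^{-2/3}$ |
| Binary hierarchy of bivariate Lipschitz functions | $n^{-2/(2+s)}$ | $n^{-1/2}$ |

The constant in Theorem 6.1 depends on the scheme. In the second row, this dependence can be made polynomial.

**Example 6.2 (Additive models with unknown link).** Let $f^*(x)=g\big(s^{-1}\sum_{j\in J}g_j(x_j)\big)$, where $|J|=s$ and $g,g_j:[0,1]\to[0,1]$ are 1-Lipschitz. For $\lambda\ge\lambda_0$, with probability at least $1-e^{-u}$,
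$$\mathcal E_{\rm reg}(\hat f_\lambda)\lesssim(s^2\lambda\log^2n)^{2/3}+(1+\sigma^2)u/n .$$

The next result shows that the exponent in Theorem 6.1 is exact.

**Theorem 6.3 (Lower bounds for regression).** Let $\mu$ be uniform and let $\xi\sim N(0,\sigma^2)$ be independent of $X$, with $\sigma>0$. Suppose that $\Lambda\ge2$, that $r=r(\mathcal S)>0$, and that $d$ is at least the largest arity $t$ in $\mathcal S$.

(i) Every estimator $\hat f$ satisfies
$$\sup_{f^*\in\mathcal C(\mathcal S,\Lambda)}\mathbb E\,\mathcal E_{\rm reg}(\hat f)\gtrsim_{\mathcal S,\sigma}n^{-2/(2+r)}.$$

(ii) The function $f^*(x)=x_1$ belongs to $\mathcal C(\mathcal S,\Lambda)$. For this target and any $\lambda_0\le\lambda\le1$, with probability at least $1-1/n$,
$$\mathcal E_{\rm reg}(\hat f_\lambda)\gtrsim\lambda^{2/3}\ge n^{-2/3}.$$

**Remark 6.4 (Sharpness of the approximation bound).** Under the same assumptions, the exponent $\bar r$ in Theorem 5.1 cannot be lowered. An exponent below $r$ would contradict part (i), by Theorem 3.1. An exponent below 1 is impossible, because uniform approximation of $x_1$ needs at least $1/(2\varepsilon)$ output values.

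### 6.2 Adaptation for classification diagrams

**Theorem 6.5 (Upper bound for classification).** Grant Assumption 3.3. Suppose that $f^*=\mathbf 1\{h\ge1/2\}$ for some $h\in\mathcal C(\mathcal S,\Lambda)$, and that for some $\omega>0$,
$$\mathbb E\big[|2\eta(X)-1|\,\mathbf 1\{|h(X)-1/2|\le v\}\big]\le Mv^\omega\quad\text{for all }v>0 .$$
For every $u\ge0$, with probability at least $1-e^{-u}$,
$$\mathcal E_{\rm cls}(\hat f_{\rm cls})\lesssim_{\mathcal S,\Lambda,M}\Big(\frac{\log(nd)}n\Big)^{\frac{\omega}{(2-\nu)\omega+\bar r}}(\log n)^a+\Big(\frac un\Big)^{\frac1{2-\nu}}.$$

**Example 6.6 (Compositional regression function).** Suppose that $\eta\in\mathcal C(\mathcal S,\Lambda)$ and $\mu\{|\eta-1/2|\le v\}\lesssim v^\rho$. Take $h=\eta$, $\nu=\rho/(1+\rho)$ and $\omega=1+\rho$. The rate is $n^{-(1+\rho)/(2+\rho+\bar r)}$ up to logarithms, without knowledge of $\rho$. For $\beta$-Hölder $\eta$ with $\beta\le d$, this is the exponent of Audibert and Tsybakov (2007, Section 4).

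**Example 6.7 (Smooth decision boundary).** Let $f^*=\mathbf 1\{x_d\ge g(x_1,\dots,x_{d-1})\}$, where $g$ is $\gamma$-Hölder with values in $[0,1]$. Suppose that $\mu$ has a bounded density and that $|2\eta-1|$ is bounded away from zero. Take $h=(1+x_d-g)/2$ and $\nu=\omega=1$, so that $\bar r=\max\{1,(d-1)/\gamma\}$. For all $\gamma\le d-1$ we obtain the minimax rate $n^{-\gamma/(\gamma+d-1)}$ (Tsybakov, 2004), up to logarithms. Dyadic trees reach this rate for $\gamma\le1$ (Scott and Nowak, 2006).

## 7 Fine-to-coarse evaluation and derivation of the approximation bounds

The proof has four steps.

1. **Residues.** We compute a quantized function only modulo 5. Its values are then cheap to store.
2. **Recovery.** Residues at consecutive precisions determine signed digits. Reading the digits from fine to coarse recovers the values of several functions at once.
3. **Summation.** A residue of a long sum can be computed with a short counter.
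4. **Composition.** We recover the inner functions only accurately enough to select a local polynomial, and evaluate that polynomial by summation.

**Definition 7.1 (Quantization and cost).** A *quantization* of $h:[0,1]^d\to[0,1]$ is a sequence of integer-valued functions $(F_k)_{k\ge0}$ with $|F_k-2^kh|<1$ everywhere. For $r,a\ge0$ and $A\ge1$, we say that $h$ has *cost* $(r,a,A)$ if some quantization satisfies
$$\operatorname{size}(F_k\bmod5)\le A(k+1)^a2^{rk}\quad\text{for all }k\ge0 .$$

The strict inequality forces $0\le F_k\le2^k$. All our diagrams are assembled by the following standard construction.

**Lemma 7.2 (Concatenation).** Let $v_1,\dots,v_T$ be functions of finite size. Let $q_0$ be constant and let $q_i=\phi_i(q_{i-1},v_i)$ for arbitrary maps $\phi_i$. If $q_{i-1}$ takes at most $w_i$ values, then every function of $q_T$ has size at most $\sum_{i=1}^Tw_i\operatorname{size}(v_i)$.

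*Proof.* For each $i$ and each value $c$ of $q_{i-1}$, take a copy $(i,c)$ of a smallest diagram for $v_i$. For $i<T$, identify each sink labeled $b$ in this copy with the root of the copy $(i+1,\phi_i(c,b))$. If that copy does not exist, no input reaches the sink, and we label it arbitrarily. By induction, an input $x$ passes through the copy $(i,q_{i-1}(x))$ for every $i$. Its final sink therefore determines $q_T(x)$ and can be labeled as required. ∎

Given a quantization, define its *digits* by $\delta_0=F_0$ and $\delta_l=F_l-2F_{l-1}$. Since $|\delta_l|<3$, they take values in $\{-2,\dots,2\}$. Thus $\delta_l$ is determined by $F_l\bmod5$ and $F_{l-1}\bmod5$. If the quantization witnesses cost $(r,a,A)$, telescoping and Lemma 7.2 give
$$F_j=\sum_{l=0}^j2^{j-l}\delta_l,\qquad\operatorname{size}(\delta_l)\le6A(l+1)^a2^{rl}.\tag{2}$$

**Lemma 7.3 (Fine-to-coarse recovery).** For $i\in[t]$, let $h_i$ have cost $(r_i,a,A)$, witnessed by $(F_{i,k})_k$. Let $\gamma_1,\dots,\gamma_t>0$ and $K\ge0$, and put $j_i=\lfloor\gamma_iK\rfloor$. Then
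$$\operatorname{size}\big((F_{1,j_1},\dots,F_{t,j_t})\big)\le CA(K+1)^{a+1}\,2^{K\max\{\sum_i\gamma_i,\ \max_i\gamma_ir_i\}},$$
where $C$ depends only on $a$ and $\gamma_1,\dots,\gamma_t$.

*Proof.* Put $G=\sum_i\gamma_i$. For $0\le l\le j_i$, assign to the digit $\delta_{i,l}$ the *level* $l/\gamma_i\in[0,K]$. Process all digits in order of nonincreasing level, breaking ties arbitrarily. The state is the integer vector whose $i$th entry is the sum of $2^{j_i-l}\delta_{i,l}$ over the digits of $h_i$ processed so far. By (2), the final state is the required tuple.

Consider the moment just before a digit $\delta_{i',l'}$ of level $m$ is processed. Every processed digit of $h_i$ has index $l\ge\gamma_im$. The $i$th entry of the state is therefore bounded in absolute value by
$$2\sum_{l\ge\gamma_im}2^{j_i-l}\le4\cdot2^{\gamma_i(K-m)}.$$
Hence the state takes at most $9^t2^{G(K-m)}$ values. Since $l'=\gamma_{i'}m$, this step contributes to the bound of Lemma 7.2 at most
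$$9^t\,2^{G(K-m)}\cdot6A(GK+1)^a\,2^{\gamma_{i'}r_{i'}m}\le6\cdot9^tA(GK+1)^a\,2^{K\max\{G,\ \gamma_{i'}r_{i'}\}}.$$
There are at most $GK+t$ steps. ∎

The case $t=1$, $\gamma_1=1$ converts residues into an approximation. If $h$ has cost $(r,a,A)$, then $2^{-K}F_K$ takes values in $[0,1]$ and satisfies
$$\|2^{-K}F_K-h\|_\infty\le2^{-K},\qquad\operatorname{size}(2^{-K}F_K)\lesssim_aA(K+1)^{a+1}2^{K\max\{1,r\}}.\tag{3}$$

**Lemma 7.4 (Modular summation).** Let $v_1,\dots,v_T$ be real-valued functions of finite size. There is an integer-valued function $F$ with
$$\Big|F-\sum_{i=1}^Tv_i\Big|\le\frac34,\qquad\operatorname{size}(F\bmod5)\le10T\sum_{i=1}^T\operatorname{size}(v_i).$$

*Proof.* Put
$$V_i=\lfloor2Tv_i+\tfrac12\rfloor,\qquad V=\sum_iV_i,\qquad F=\lfloor V/(2T)+\tfrac12\rfloor .$$
Then $|V/(2T)-\sum_iv_i|\le1/4$, which gives the first claim. Adding $10T$ to $V$ adds 5 to $F$, so $F\bmod5$ is a function of $V\bmod10T$. Apply Lemma 7.2 with the states $q_i=(V_1+\dots+V_i)\bmod10T$. ∎

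The magnitudes of the summands play no role in this lemma. This is what allows us to evaluate polynomials to high precision.

**Lemma 7.5 (Composition).** Let $h_i$ have cost $(r_i,a,A)$ for $i\in[t]$, and let $g\in\mathcal H^{\boldsymbol\beta}(\Lambda)$. Put
$$r'=\max\Big\{\sum_i\frac1{\beta_i},\ \max_i\frac{r_i}{\beta_i\wedge1}\Big\},\qquad D=\sum_i(\lceil\beta_i\rceil-1).$$
Then $f=g(h_1,\dots,h_t)$ has cost $(r',\,a+2D+1,\,CA)$, where $C$ depends only on $\boldsymbol\beta$, $\Lambda$, $a$ and the $r_i$.

*Proof.* Constants in this proof depend only on the listed parameters. Fix $k\ge0$ and let $K=k+c_0$, where the positive integer constant $c_0$ is chosen below.

*Step 1: A coarse point and a fine point.* Set $j_i=\lfloor K/\beta_i\rfloor$ and $K_i=\lceil K/(\beta_i\wedge1)\rceil\ge j_i$. Define points of $[0,1]^t$ by
$$z(x)=\big(2^{-j_i}F_{i,j_i}(x)\big)_{i\le t},\qquad y(x)=\big(2^{-K_i}F_{i,K_i}(x)\big)_{i\le t}.$$
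By (1), we have $|f-g(y)|\le t\Lambda2^{-K}$. Both $y_i$ and $z_i$ are within $2^{-j_i}$ of $h_i$. Therefore $y(x)\in Q_{z(x)}$, where
$$Q_z=\{w\in[0,1]^t:|w_i-z_i|\le4\cdot2^{-K/\beta_i}\text{ for all }i\}.$$

*Step 2: Local polynomials.* Fix $z$. Let $I_i$ denote Lagrange interpolation in variable $i$ at $\lceil\beta_i\rceil$ equally spaced points of the $i$th side of $Q_z$, using the midpoint if $\beta_i\le1$. Its operator norm for the supremum norm depends only on $\beta_i$. It reproduces the Taylor polynomial of degree $\lceil\beta_i\rceil-1$ of each section, so $\sup_{Q_z}|g-I_ig|\lesssim2^{-K}$. Let $P_z=I_1\cdots I_tg$. The identity
$$g-P_z=\sum_{i=1}^tI_1\cdots I_{i-1}(g-I_ig)$$
gives $\sup_{Q_z}|g-P_z|\lesssim2^{-K}$. We can thus choose $c_0$ so that
$$|2^kf(x)-2^kP_{z(x)}(y(x))|\le1/8\quad\text{for all }x.\tag{4}$$

*Step 3: Expansion into digits.* The polynomial $P_z$ has total degree at most $D$, and its coefficients are functions of $z$. Substitute $y_i=\sum_{l=0}^{K_i}2^{-l}\delta_{i,l}$ and expand every monomial. This gives
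$$2^kP_z(y)=v_1+\dots+v_T,\qquad T\lesssim(k+1)^D,$$
where each summand is a function of $z$ multiplied by at most $D$ digits $\delta_{i,l}$ with $l\le K_i$.

By (2), each such digit has size $\lesssim A(k+1)^a2^{r'k}$. By Lemma 7.3 with $\gamma_i=1/\beta_i$,
$$\operatorname{size}(z)\lesssim A(k+1)^{a+1}2^{r'k}.$$
To compute a summand, first compute and store its digits, which have at most $5^D$ joint values, and then compute $z$. Lemma 7.2 shows that each summand has size $\lesssim A(k+1)^{a+1}2^{r'k}$.

*Step 4: Summation.* Let $F_k$ be the function obtained by applying Lemma 7.4 to these summands. By (4), we have $|F_k-2^kf|\le7/8<1$. Moreover,
$$\operatorname{size}(F_k\bmod5)\lesssim T^2A(k+1)^{a+1}2^{r'k}\lesssim A(k+1)^{a+2D+1}2^{r'k}.\qquad∎$$

**Proof of Theorem 5.1.** We show by induction on $\mathcal S$ that all members of $\mathcal C(\mathcal S,\Lambda)$ have a common cost $(\bar r,a,A)$, with $a$ and $A$ independent of $d$.

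For an input, $F_k=\lceil2^kx_j\rceil$ is computed by a tree with $2^k+1$ leaves. So $x_j$ has cost $(1,0,3)$.

For a switch, place the test $x_j\le\tau$ above the two diagrams for the residues. The sizes add, with one extra node.

For a composition, apply Lemma 7.5 with $r_i=\max\{1,r(\mathcal S_i)\}$. Since
$$1\le\frac1{\beta_i\wedge1}\le\max\Big\{1,\sum_l\frac1{\beta_l}\Big\},$$
the resulting exponent is $\max\{1,r(\mathcal S)\}$.

The theorem now follows from (3) with $K=\lceil\log_2(1/\varepsilon)\rceil$. ∎

**Proof of Theorem 5.2.** Take a diagram within $2^{-k-2}$ of $h_i$, multiply its labels by $2^k$, and round them to the nearest integer. This gives a quantization, so $h_i$ has cost $(r_i,a,A)$ for some $a$ and $A$. Apply Lemma 7.5 and then (3). ∎

**Remark 7.6 (Origin of the threshold $r=1$).** Lemma 7.5 does not force the exponent to be at least 1. The threshold enters only at the input, where resolving a feature to precision $\varepsilon$ takes order $1/\varepsilon$ thresholds, and at the output, which takes order $1/\varepsilon$ sinks.

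## 8 Limits of other tree-based models

Summing trees and allowing oblique splits are two other ways to enrich a tree. Neither can replace merging. It is also essential that a diagram may return to a feature it has tested before. Call a diagram *ordered* if there is an ordering of the features such that, along every directed path, the tested features are nondecreasing in that ordering.

**Theorem 8.1 (Approximation lower bounds).** Let $\mu$ be uniform.

(i) *Sums of trees.* For every $\beta>0$ and $N\ge1$ there is a univariate $g\in\mathcal H^\beta(2)$ such that $f(x)=g\big(d^{-1}\sum_jx_j\big)$ satisfies
$$\|f-F\|_2\gtrsim_{d,\beta}N^{-\beta/d}$$
for every linear combination $F$ of $N$ indicators of axis-aligned boxes. This covers all weighted sums of axis-aligned trees with $N$ constant leaves in total.

(ii) *Oblique trees.* Let $f(x)=d^{-1}\sum_jx_j^2$. If $F$ is affine on each cell of a partition of the cube into $N$ convex sets, then $\|f-F\|_2\gtrsim_dN^{-2/d}$.

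(iii) *Ordered diagrams.* Let $d=2$ and $\varepsilon\le1/8$. An ordered diagram that approximates $(x_1+x_2)/2$ uniformly to error $\varepsilon$ has at least $1/(32\varepsilon^2)$ nodes.

The proof is in Appendix C. With $\beta=1$ in part (i), all three targets belong to classes with $\bar r=1$. Unrestricted diagrams therefore need only $\varepsilon^{-1}$ nodes for them, up to logarithms.

To guarantee squared error $n^{-2/3+o(1)}$ on these classes, a sum of trees needs a budget of at least $n^{d/3-o(1)}$ leaves, and an oblique tree needs at least $n^{d/6-o(1)}$. This holds however they are fitted. By Theorem 6.1, $\hat f_{\lambda_0}$ reaches that accuracy with $n^{1/3+o(1)}$ nodes in every fixed dimension.

## 9 Conclusion

Penalizing a decision tree by its number of distinct subtrees changes its rate of convergence. The resulting estimator adapts to higher smoothness and to hierarchical composition. Up to logarithms, it matches the compositional rates of deep networks until they pass $n^{-2/3}$, where it saturates.

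We have not optimized the logarithmic factors, whose exponent grows with the depth and smoothness of the scheme. It also remains open on which compositional classes an efficient split-and-merge algorithm can attain these rates.

## Appendix A Proofs for Section 3

Let $P$ and $P_n$ denote the population and empirical means for an i.i.d. sample $Z_1,\dots,Z_n$. The next lemma is a form of offset symmetrization (Liang et al., 2015).

**Lemma A.1.** Let $\mathcal G$ be a class of $[-1,1]$-valued functions with at most $\Gamma$ distinct restrictions to any $2n$ points. For $0<\theta\le1$ and $u\ge0$, with probability at least $1-e^{-u}$,
$$|(P-P_n)g|\le\theta Pg^2+\frac{5(\log(2\Gamma)+u)}{\theta n}\quad\text{for all }g\in\mathcal G .$$

*Proof.* Replace $\mathcal G$ by $\mathcal G\cup(-\mathcal G)$, and put $W=\sup_g\{(P-P_n)g-\theta Pg^2\}$. Let $\tilde g=g-\theta g^2/2$. Then $|\tilde g|\le\frac32|g|$ and
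$$(P-P_n)g-\theta Pg^2=(P-P_n)\tilde g-\tfrac\theta2(P+P_n)g^2 .$$
Introduce an independent sample $Z_i'$ and independent random signs $e_i$. For $b=\theta/5$, Jensen's inequality and exchangeability give
$$\mathbb Ee^{bnW}\le\mathbb E\sup_g\exp\Big(b\sum_i\Big[e_i\big(\tilde g(Z_i')-\tilde g(Z_i)\big)-\tfrac\theta2\big(g(Z_i)^2+g(Z_i')^2\big)\Big]\Big).$$
Condition on both samples and bound the supremum by a sum of at most $2\Gamma$ terms. Since $\cosh v\le e^{v^2/2}$, each term has expectation at most
$$\exp\Big(\big(\tfrac94b^2-\tfrac12b\theta\big)\sum_i\big(g(Z_i)^2+g(Z_i')^2\big)\Big)\le1 .$$
Markov's inequality completes the proof. ∎

**Proof of Theorem 3.1.** Put $\Delta_N=(N\log(nd)+u)/n$ and $u'=u+\log(2n)$. Fix $N\in[n]$.

*Step 1: Comparison of norms.* Rounding the sink labels of $f\in\mathcal D_N$ to the nearest multiple of $1/n$ changes $(f-f^*)^2$ by at most $1/n$. By Lemma 2.3, the functions $g=(f-f^*)^2$ with rounded labels have $\log\Gamma\lesssim N\log(nd)$. They also satisfy $g^2\le g$. Lemma A.1 with $\theta=1/2$ shows that, with probability at least $1-e^{-u'}$,
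$$\big|\|f-f^*\|_n^2-\|f-f^*\|_2^2\big|\le\tfrac12\|f-f^*\|_2^2+C\Delta_N\quad\text{for all }f\in\mathcal D_N.\tag{5}$$

*Step 2: The noise term.* Condition on the covariates. By Lemma 2.3, the vectors $((f-f^*)(X_i))_{i\le n}$ lie in a union of at most $e^{CN\log(nd)}$ subspaces of dimension at most $N+1$. The unit sphere of each has a $1/2$-net with at most $5^{N+1}$ points. The norm of the projection of $(\xi_i)$ onto the subspace is at most twice its largest inner product with a net point.

A sub-Gaussian union bound shows that, with probability at least $1-e^{-u'}$, all these projections have squared norm at most $C\sigma^2n\Delta_N$. On this event, the Cauchy–Schwarz and Young inequalities give
$$2|\langle\xi,f-f^*\rangle_n|\le\tfrac12\|f-f^*\|_n^2+C\sigma^2\Delta_N\quad\text{for all }f\in\mathcal D_N.\tag{6}$$

*Step 3: Conclusion.* With probability at least $1-e^{-u}$, (5) and (6) hold for all $N\in[n]$. Let $\hat N=\operatorname{size}(\hat f_\lambda)$ and $f\in\mathcal D_N$. By the definition of the estimator,
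$$\|\hat f_\lambda-f^*\|_n^2-2\langle\xi,\hat f_\lambda-f^*\rangle_n+\lambda\hat N\le\|f-f^*\|_n^2-2\langle\xi,f-f^*\rangle_n+\lambda N .$$
Applying (6) and then (5) to both sides yields
$$\tfrac14\mathcal E_{\rm reg}(\hat f_\lambda)+\lambda\hat N\le\tfrac94\mathcal E_{\rm reg}(f)+\lambda N+C(1+\sigma^2)(\Delta_N+\Delta_{\hat N}).$$
If $C_0\ge2C$, the last term is at most $\lambda(N+\hat N)/2+2C(1+\sigma^2)u/n$. Rearrange and take the infimum over $f$ and $N$. ∎

**Proof of Theorem 3.4.** First consider empirical risk minimization from $m$ observations over a class with at most $\Gamma$ restrictions to any $2m$ points. Put
$$b=\Big(\frac{\log(2\Gamma)+u}{m}\Big)^{1/(2-\nu)},\qquad g_f(x,y)=\mathbf 1\{f(x)\ne y\}-\mathbf 1\{f^*(x)\ne y\}.$$
Then $Pg_f=\mathcal E_{\rm cls}(f)$ and $Pg_f^2\le M\mathcal E_{\rm cls}(f)^\nu$. If $b\le1$, apply Lemma A.1 with $\theta=b^{1-\nu}/(2M)$. With probability at least $1-e^{-u}$, every $f$ in the class satisfies
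$$|(P-P_m)g_f|\le\tfrac12b^{1-\nu}\mathcal E_{\rm cls}(f)^\nu+10Mb\le\tfrac12\mathcal E_{\rm cls}(f)+11Mb .$$
The empirical minimizer therefore has excess risk at most $3\inf_f\mathcal E_{\rm cls}(f)+44Mb$. This bound is trivial if $b>1$.

Apply it on the first half of the sample for each $N\in[n]$, with $u+\log(2n)$ in place of $u$. Here $\log\Gamma\lesssim N\log(nd)$ by Lemma 2.3. Then condition on the first half and apply it to the $n$ candidates on the second half, with $u+\log2$ in place of $u$. A union bound gives the theorem. ∎

## Appendix B Proofs for Section 6

**Proof of Theorem 6.1.** Apply Theorem 5.1 with $\varepsilon=\frac12\lambda^{1/(2+\bar r)}$, and let $N$ be the size of the approximant. Since $\lambda\ge1/n$,
$$\varepsilon^2+\lambda N\lesssim_{\mathcal S,\Lambda}\lambda^{2/(2+\bar r)}(\log n)^a .$$
If $N\le n$, apply Theorem 3.1. Otherwise, the left side of the claim is at most $1+\lambda n\le2\lambda N$. ∎

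**Proof of Example 6.2.** Let $h=s^{-1}\sum_{j\in J}g_j(x_j)$, and put
$$v_j=2^ks^{-1}g_j\big(2^{-k-3}\lceil2^{k+3}x_j\rceil\big).$$
Then $|\sum_jv_j-2^kh|\le1/8$ and $\operatorname{size}(v_j)\le24\cdot2^k$. By Lemma 7.4, $h$ has cost $(1,0,240s^2)$. By Lemma 7.5, $f^*$ has cost $(1,1,Cs^2)$. Hence (3) gives approximants of size $\lesssim s^2\varepsilon^{-1}\log^2(1/\varepsilon)$.

Apply Theorem 3.1 with $\varepsilon=(s^2\lambda\log^2n)^{1/3}$. If this value exceeds $1/2$ or the size exceeds $n$, the claim is trivial because $\mathcal E_{\rm reg}\le1$. ∎

**Proof of Theorem 6.3.** Every class $\mathcal C(\mathcal S,\Lambda)$ with $\Lambda\ge2$ contains all coordinate functions. To see this, use $g(y)=y_1$ at each composition and $\tau=1$ at each switch.

(i) We follow the construction of Schmidt-Hieber (2020). Unrolling Definition 4.1 gives a composition step, with parameter $\boldsymbol\beta\in(0,\infty)^t$, for which $r=B^{-1}\sum_i1/\beta_i$. Here $B\le1$ is the product of the factors $\beta\wedge1$ along the path from that step to the root.

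Feed $x_1,\dots,x_t$ into this step. At each composition above it, use the map $y\mapsto y^{\beta\wedge1}$ of the argument on the path. At each switch, choose $\tau\in\{-1,1\}$ to select the path. The class therefore contains $g(x_1,\dots,x_t)^B$ for every $g\in\mathcal H^{\boldsymbol\beta}(2)$.

Fix a nonzero smooth $\psi:\mathbb R^t\to[0,1]$ with support in $(0,1)^t$. Put $b=n^{-1/(B(2+r))}$ and $m_i=\lceil b^{-1/\beta_i}\rceil$. Divide $[0,1]^t$ into $J=\prod_im_i\ge b^{-rB}$ boxes with sides $1/m_i$, and let $\psi_1,\dots,\psi_J$ be the copies of $\psi$ rescaled to these boxes.

Since $bm_i^{\beta_i}\le2^{\beta_i}$, there is a constant $c>0$ such that $g_e=cb\sum_le_l\psi_l$ belongs to $\mathcal H^{\boldsymbol\beta}(2)$ for all $e\in\{0,1\}^J$. The supports are disjoint, so $g_e^B=\sum_le_l(cb\psi_l)^B$. Each function $(cb\psi_l)^B$ has squared norm $c'b^{2B}/J$.

The sample laws for two vectors $e$ that differ in one entry have Kullback–Leibler divergence
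$$\frac{nc'b^{2B}}{2\sigma^2J}\le\frac{c'}{2\sigma^2}.$$
Assouad's lemma (Tsybakov, 2009, Theorem 2.12) states that if these divergences are at most $\alpha$, every estimator of $e$ has worst-case expected Hamming error at least $Je^{-\alpha}/4$. Choosing the nearer alternative on each box turns an estimator of $f^*$ into an estimator of $e$, and each mistake costs at least $c'b^{2B}/(4J)$ in squared error. The minimax risk is therefore $\gtrsim_{\mathcal S,\sigma}b^{2B}=n^{-2/(2+r)}$.

(ii) A tree with $L=\lfloor\lambda^{-1/3}\rfloor$ leaves has $2L-1\le n$ nodes and can approximate $x_1$ within $1/L$. Theorem 3.1 with $u=\log n$ then gives $\operatorname{size}(\hat f_\lambda)\lesssim\lambda^{-1/3}$ with probability at least $1-1/n$.

If $f$ takes at most $N$ values, the set $\{x:|f(x)-x_1|\le1/(4N)\}$ has measure at most $1/2$. Hence $\|f-x_1\|_2^2\ge1/(32N^2)$, and the claim follows. ∎

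**Proof of Theorem 6.5.** We may assume $\log(nd)\le n$. Apply Theorem 5.1 to $h$ with
$$\varepsilon=\tfrac12\big(\log(nd)/n\big)^{1/((2-\nu)\omega+\bar r)},$$
and let $\tilde h$ be the approximant and $N$ its size. The classifier $\mathbf 1\{\tilde h\ge1/2\}$ has size at most $N$. It differs from $f^*$ only where $|h-1/2|\le\varepsilon$, so $E_{{\rm cls},N}\le M\varepsilon^\omega$.

If $N\le n$, substitute into Theorem 3.4. Otherwise, $(N\log(nd)/n)^{1/(2-\nu)}$ is bounded below by a constant, and the same bound follows from $\mathcal E_{\rm cls}\le1$. ∎

## Appendix C Proofs for Section 8

**Proof of Theorem 8.1.**

(i) Let $m$ be the least integer with $m^d\ge2^{d+1}N$. Put
$$g(y)=\tfrac12+cm^{-\beta}\cos(2\pi mdy),$$
where $c=c(d,\beta)>0$ is small enough that $g\in\mathcal H^\beta(2)$. Up to a null set, divide the cube into $m^d$ open subcubes of side $1/m$. The $N$ boxes have at most $2^dN$ vertices, so at least half of the subcubes contain no vertex.

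Let $Q$ be such a subcube. For each box there is a coordinate $j$ in which neither of its endpoints lies in the $j$th side of $Q$. On $Q$, the indicator of that box does not depend on $x_j$. It is therefore orthogonal on $Q$ to $\psi(x)=\prod_j\cos(2\pi mx_j)$, and so is $F$. Direct integration gives
$$\int_Qf\psi=cm^{-\beta}(2m)^{-d},\qquad\int_Q\psi^2=(2m)^{-d}.$$
By the Cauchy–Schwarz inequality, $\int_Q(f-F)^2\ge c^2m^{-2\beta}(2m)^{-d}$. Summing over these subcubes gives $\|f-F\|_2^2\ge2^{-d-1}c^2m^{-2\beta}$.

(ii) Let $Q$ be a cell of volume $V>0$, and let $p=f-F$ on $Q$. Take $U$ and $U'$ independent and uniform on $Q$. Their midpoint $W$ lies in $Q$ and has density at most $2^d/V$. Since $F$ is affine on $Q$,
$$p(U)+p(U')-2p(W)=\frac{|U-U'|^2}{2d}.$$
With probability at least $1/2$, $|U-U'|$ is at least the radius of a ball of volume $V/2$. Taking expectations gives
$$\frac{2+2^{d+1}}V\int_Q|p|\gtrsim_dV^{2/d}.$$
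Summing over cells and using Jensen's inequality, we obtain
$$\|f-F\|_2\ge\int|f-F|\gtrsim_d\sum_Q|Q|^{1+2/d}\ge N^{-2/d}.$$

(iii) By symmetry, assume that no test of $x_1$ follows a test of $x_2$. Let $F$ be the function computed by the diagram and $N$ its number of nodes. If a node $v$ tests $x_2\le\tau_v$, then the subdiagram rooted at $v$ computes a function $F_v$ of $x_2$ alone.

Fix $x_1=b$. The left-continuous step function $F(b,\cdot)$ takes at least $1/(4\varepsilon)$ values, so it has at least $1/(4\varepsilon)-1\ge1/(8\varepsilon)$ jumps. If it jumps at $\tau$, the path of $(b,\tau)$ contains a node $v$ that tests $x_2$ with $\tau_v=\tau$. Otherwise, slightly increasing $x_2$ would not change the path. For this node,
$$|F_v(\tau_v)-(b+\tau_v)/2|\le\varepsilon .$$
Distinct jumps give distinct nodes. For a fixed node, the last inequality confines $b$ to an interval of length $4\varepsilon$. Integrating over $b\in[0,1]$ gives $4\varepsilon N\ge1/(8\varepsilon)$. ∎

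## Appendix D Related work on decision diagrams

**Learning with diagrams.** Mansour and McAllester (2002) showed that merging improves the boosting guarantee of trees under a weak learning assumption. The closest statistical result that we know is by Kalai (2004), who proved that regression graphs efficiently learn additive models with a monotone Lipschitz link. His algorithm runs in polynomial time, which we do not claim for ours. His analysis does not give minimax rates or treat general compositions. Example 6.2 gives the optimal exponent for Lipschitz components, without monotonicity of the link.

**Trees and their ensembles.** Xu et al. (2026) establish minimax rates for optimal trees over piecewise sparse anisotropic Besov classes with smoothness at most one. Their classes allow finite integrability indices, which Definition 4.1 does not. Jeong and Ročková (2023) treat piecewise and additive Hölder classes for Bayesian forests, and Mourtada et al. (2020) reach smoothness two with Mondrian forests. Ki and Guntuboyina (2026) obtain the rate $n^{-2/3}$, up to logarithms, for tree ensembles under a constraint related to Hardy–Krause variation. Theorem 8.1(i) shows that sums of trees have no analogue of Theorem 5.1.

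**Compositional estimation.** Optimal rates for composite functions were obtained by penalized smoothing (Horowitz and Mammen, 2007) and by model selection (Baraud and Birgé, 2014) before they were established for deep networks. All these methods pass real intermediate values from one component to the next. A diagram cannot do so, and Lemma 7.3 takes the place of that ability.

**Sources of the techniques.** Signed digits are classical in computer arithmetic (Avižienis, 1961), as is processing digits from the least significant end. Concatenation and modular counters are standard for branching programs (Wegener, 2000). Local polynomial approximation underlies the network constructions of Yarotsky (2017) and Schmidt-Hieber (2020), and Kong et al. (2025) combine it with binary digits for threshold networks. Adaptation to the noise condition by sample splitting is discussed by Massart (2007). The proof of Theorem 8.1(i) follows the orthogonal function method of Roth (1954), and the saturation order in part (ii) is due to Davydov (2012). To our knowledge, the balance between stored state and digit cost in Lemma 7.3, and the closure theorem that follows from it, are new.
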